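\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ch}{\mathcal{S}}
\newcommand{\ri}{\mathrm{ri}}

\title{On the Boundary Behavior of Exponential Families with Arbitrary Base Measure,
with Application to Weak Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the natural parameter of a discrete exponential family diverges inside the normal cone of a face of the convex support, the distributions converge to a conditional distribution on that face. This theorem of Rinaldo, Fienberg and Zhou requires the face to have positive mass. In the first part of this paper we keep only the assumption that the convex support is a polyhedron, and determine exactly how the family can behave along the normal fan. A prescribed behavior occurs if and only if it is uniformly continuous at infinity with respect to the Jensen gap of a convex function of sublinear growth, and the behaviors at different faces can be prescribed independently. This gives a sharp limit on the speed of oscillation and a complete list of the possible directional limits. In the second part we classify the weak closures of all exponential families with bounded support in the plane.
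\end{abstract}

\section{Introduction}

Likelihood inference for networks and contingency tables often leads to natural parameters of very large norm. The degeneracy of exponential random graph (ERG) models is a familiar instance. \citet{RFZ} explained it through the normal fan of the convex support. Their main theorem says that, if the parameter diverges within the relative interior of the normal cone of a face $F$, the distribution converges to a conditional distribution on $F$. They assume countable support, an open parameter space, and a condition that serves to give every face positive mass. The last condition fails for networks with continuous edge weights, and it can also fail for purely atomic base measures.

Limits that are dominated by the base measure are by now well understood. After the classical treatments of \citet{BN} and \citet{Brown}, the closure in total variation was determined without regularity conditions by \citet{CM}. Limits along directions of recession and along likelihood maximizing sequences are studied by \citet{Geyer} and \citet{EG}. For finite support, \citet{Matus} gives expansions near the boundary, and \citet{YRF} apply the normal fan to large graphs. None of these results identifies the limiting behavior at a face of measure zero, where only weak convergence is possible. \citet[Theorem 1]{CM} prove that a weak limit outside the family is carried by a proper exposed face, and remark that ``weak closures appear much harder to describe in general.''

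The first part of this article gives an exact description, in every dimension, of the possible behaviors along the normal fan. We find a condition that every exponential family with polyhedral convex support satisfies, and we prove that every behavior meeting the condition is produced by some base measure. The theorem of \citet{RFZ} is the case in which the behavior is constant. That convergence can fail is known from statistical mechanics \citep{vER,CH}, and \citet{GST} characterize the sets of zero-temperature cluster points for a class of lattice models. In our setting we characterize the whole trajectory, including its speed and its dependence on the direction.

The second part concerns the weak closure itself, and so allows arbitrary sequences of parameters. We solve the description problem of \citet{CM} for bounded support in the plane, which is the first dimension where the problem is not trivial. No polyhedral assumption is needed there.

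Section \ref{sec:poly} contains the settings, the main result and its corollaries. Section \ref{sec:weak} treats weak closures. Proofs are in Appendix A and supporting lemmas in Appendix B.

We use the following notation. For a closed set $A$, $\M(A)$ is the set of Borel probability measures on $A$ with the weak topology. This topology is induced by
\[
D(Q,Q')=\sup\Big\{\int g\,d(Q-Q') \colon |g|\le 1,\ g \text{ is $1$-Lipschitz}\Big\},
\]
and $D(Q,Q')\le\|Q-Q'\|_1$, the total mass of $|Q-Q'|$. The tilt $T_\theta\lambda$ of a measure $\lambda$ is the probability measure proportional to $e^{\langle\theta,x\rangle}\lambda(dx)$. We write $\ri$ for relative interior and $\|\cdot\|$ for the Euclidean norm. Faces are nonempty. A \emph{continuum} is a nonempty compact connected set.

\section{Exponential Families with Polyhedral Support and Arbitrary Base Measure}\label{sec:poly}

\subsection{Settings}

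Let $\nu$ be a nonzero $\sigma$-finite Borel measure on $\R^k$, let $\psi(\theta)=\log\int e^{\langle\theta,x\rangle}\nu(dx)$, and suppose $\Theta=\{\psi<\infty\}$ is nonempty. The family consists of the distributions $P_\theta=T_\theta\nu$, $\theta\in\Theta$, with $\nu$-densities $p_\theta$. The convex support $\PP$ is the closed convex hull of the support of $\nu$, and $h(d)=\sup_{x\in\PP}\langle d,x\rangle$. The only assumption in this section is that $\PP$ is a full-dimensional polyhedron, possibly unbounded:
\[
\PP=\{x\colon u_i(x)\ge0,\ i=1,\dots,m\},\qquad u_i(x)=b_i-\langle a_i,x\rangle,\quad\|a_i\|=1,\quad m\ge1 .
\]
For a face $F$, let $I(F)$ be the set of $i$ such that $u_i$ vanishes on $F$. The normal cone of $F$ is $N_F=\mathrm{cone}(a_i\colon i\in I(F))$, and $L_F$ is its linear span. The function $h$ is linear on $N_F$, and $\Theta+N_F\subset\Theta$. If $\nu(F)>0$, we write $P^F_\theta=P_\theta(\cdot\mid F)$ and denote its $\nu$-density by $p^F_\theta$.

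We consider the same sequences of parameters as \citet{RFZ}.

\begin{definition}
Let $F$ be a proper face. An \emph{$F$-sequence} is a sequence $\zeta_n=\rho_nd_n$, where $0<\rho_n\to\infty$ and the $d_n$ are unit vectors in a compact subset of $\ri(N_F)$.
\end{definition}

\subsection{Profiles and the Normal Fan of $\PP$}

When $\nu(F)=0$, one distribution on $F$ may not be enough to describe $P_{\eta+\zeta_n}$. Consider a graph on three nodes with edge weights $(y,z_1,z_2)\in[0,1]^3$ and base density $yz_1+(1-y)z_2$. For $a,b>0$, the direction $d=(0,-a,-b)$ lies in $\ri(N_F)$, where $F=\{z_1=z_2=0\}$. Integrating out $z_1$ and $z_2$ shows that $P_{\rho d}$ converges weakly to the law on $F$ with density proportional to $by+a(1-y)$. The limit depends on the direction within the cone. We therefore work with maps from the cone to $\M(F)$.

The \emph{Jensen gap} of a convex function $\chi$ is
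\[
J_\chi(\zeta,\xi)=\chi(\zeta)+\chi(\xi)-2\chi\Big(\frac{\zeta+\xi}{2}\Big)\ge0 .
\]
It is additive in $\chi$, and it does not increase when $\xi$ moves toward $\zeta$ along the segment joining them. For a function $q$ of one variable with absolutely continuous derivative,
\begin{equation}\label{eq:tent}
J_q(t,t')=\int_t^{t'}\min(u-t,t'-u)\,q''(u)\,du,\qquad t<t'.
\end{equation}

\begin{definition}
A \emph{gauge} is a convex function $\chi\colon\ri(N_F)\to\R$ such that $\chi(\rho d)/\rho\to0$ as $\rho\to\infty$, for each $d\in\ri(N_F)$. A \emph{profile} is a Borel map $f\colon\ri(N_F)\to\M(F)$. It is \emph{admissible} if there is a gauge $\chi$ such that, for any two $F$-sequences,
\[
J_\chi(\zeta_n,\xi_n)\to0\quad\Longrightarrow\quad D\big(f(\zeta_n),f(\xi_n)\big)\to0 .
\]
\end{definition}

The definition involves no base measure. Far out along a ray, the slope of a gauge can increase only by a finite amount, and an admissible profile can move only where some of this increase takes place. One explicit gauge will be used repeatedly.

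\begin{lemma}\label{lem:gauge}
There is a basis $\ell_1,\dots,\ell_r$ of linear forms on $L_F$ that are positive on $N_F\setminus\{0\}$. The function $\chi_0=-\sum_i\sqrt{\ell_i}$ is a gauge. If two $F$-sequences satisfy $J_{\chi_0}(\zeta_n,\xi_n)\to0$, then $\|\zeta_n-\xi_n\|=o(\|\zeta_n\|^{3/4})$.
\end{lemma}

\subsection{Main result}

Fix $\PP$ and $\eta\in\R^k$. For the rest of this section, a \emph{base measure} is one with convex support $\PP$ and $\eta\in\Theta$.

\begin{theorem}\label{thm:main}
In parts 1, 3 and 4, $\nu$ is any base measure and $F$ is any proper face.
\begin{enumerate}
\item There is a continuous admissible profile $f_F$ such that
\begin{equation}\label{eq:main}
D\big(P_{\eta+\zeta_n},f_F(\zeta_n)\big)\to0\quad\text{for every $F$-sequence }\{\zeta_n\}.
\end{equation}
\item Conversely, let an arbitrary admissible profile $f_F$ be given for each proper face $F$. Then there is a single base measure for which \eqref{eq:main} holds at all proper faces. It can be chosen purely atomic, or absolutely continuous.
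\item Let $\{\zeta_n\}$ be an $F$-sequence. If $\nu(F)>0$, then $p_{\eta+\zeta_n}\to p^F_\eta$ a.e.\ $\nu$ and in $L^1(\nu)$, so one may take $f_F\equiv P^F_\eta$. The means also converge to that of $P^F_\eta$, provided $P_\eta$ has a mean. If $\nu(F)=0$, then $p_{\eta+\zeta_n}\to0$ a.e.\ $\nu$.
\item Let $\theta_n=\eta+\rho_nd_n\in\Theta$, where $\rho_n\to\infty$ and the $d_n$ are unit vectors in a compact set $R$, and suppose $P_{\theta_n}$ has mean $\mu_n$. If $R\cap N_F=\emptyset$, then $\{\mu_n\}$ has no cluster point in $\ri(F)$. If $R$ meets no normal cone, then $\|\mu_n\|\to\infty$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Parts 3 and 4 contain the main theorem of \citet{RFZ}. They follow from standard arguments \citep[compare][]{CM,Geyer}. The new content is the characterization in parts 1 and 2, and most of the work is in part 2.
\item If $\PP$ is bounded, tilting by a fixed vector and taking means are uniformly continuous on the compact space $\M(\PP)$. Hence \eqref{eq:main} also describes the means, and it holds at any other $\eta'$ with the profile $T_{\eta'-\eta}f_F$.
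\item Part 2 uses the coordinate $z$ normal to $F$ to record the parameter. We give $z$ a log-concave density $e^{-\Phi^*}$, as saddlepoint approximation suggests, where $\Phi$ is a gauge much more curved than $\chi$. Under the tilt $\zeta$, the point $\nabla\Phi^*(z)$ is then close to $\zeta$ in the sense of $J_\chi$. We draw the position along $F$ from $f(\nabla\Phi^*(z))$.
\end{enumerate}

Along a single ray, the gauge can be eliminated from the criterion.

\begin{corollary}\label{cor:ray}
Let $d\in\ri(N_F)$ be a unit vector and let $g\colon[0,\infty)\to\M(F)$ be continuous. There is a base measure with $D(P_{\eta+\rho d},g(\rho))\to0$ as $\rho\to\infty$ if and only if
\begin{equation}\label{eq:speed}
\sum_n\frac1{t_n'-t_n}<\infty
\end{equation}
for all $0<t_1<t_1'\le t_2<t_2'\le\cdots$ such that $\inf_nD(g(t_n),g(t_n'))>0$.
\end{corollary}

For example, take a point mass that moves along a segment of $F$ as $\sin(\rho^\alpha)$, with $\alpha>0$. Its $n$-th swing takes time of order $n^{1/\alpha-1}$, so an exponential family can follow it exactly when $\alpha<1/2$.

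The next corollary determines how limits can depend on the direction when they do exist.

\begin{corollary}\label{cor:dir}
Let $S_F$ be the set of unit vectors in $\ri(N_F)$, and let $g\colon S_F\to\M(F)$. There is a base measure such that $P_{\eta+\rho d}\to g(d)$ weakly for every $d\in S_F$ if and only if $g$ is a pointwise limit of a sequence of continuous maps $S_F\to\M(F)$. The convergence can be made uniform on compact subsets of $S_F$ if and only if $g$ is continuous.
\end{corollary}

\subsection{Computational considerations}

A boundary distribution is often approximated by increasing $\rho$ until $P_{\eta+\rho d}$ appears to stop changing. Without mass on the face, this diagnostic is not conclusive. By inequality \eqref{eq:energy} below, $\|P_{\eta+(\rho+c)d}-P_{\eta+\rho d}\|_1\to0$ for every base measure and every fixed $c$, whether or not a limit exists. The next result says how far apart the evaluation points must be before the corresponding distributions are asymptotically unconstrained.

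\begin{corollary}\label{cor:grid}
Suppose $\dim(F)\ge1$, let $d\in S_F$, and let $0<\rho_1<\rho_2<\cdots$ tend to infinity. The following are equivalent:
\begin{enumerate}
\item[i)] for every sequence $\{Q_n\}\subset\M(F)$, some base measure satisfies $D(P_{\eta+\rho_nd},Q_n)\to0$;
\item[ii)] $\sum_n(\rho_{n+1}-\rho_n)^{-1}<\infty$.
\end{enumerate}
\end{corollary}

\section{Application to Weak Closures}\label{sec:weak}

\subsection{The weak boundary}

Let $\B(\nu)$ be the set of distributions that lie in the weak closure of the family but not in the family. Theorem \ref{thm:main} shows that the upper bound of \citet{CM} is attained for every polyhedron.

\begin{corollary}\label{cor:max}
For every polyhedron $\PP$ as in Section \ref{sec:poly}, there is a purely atomic $\nu$ with convex support $\PP$ such that $\B(\nu)$ contains every distribution on every proper face.
\end{corollary}

From now on, $\PP$ is any compact convex subset of $\R^2$ with nonempty interior. Then $\Theta=\R^2$, and the mean value map is a homeomorphism onto the interior of $\PP$ \citep[Theorem 3.6]{Brown}. Thus $\B(\nu)$ is the set of cluster points of $P_\theta$ as $\|\theta\|\to\infty$, and the means of its members fill the boundary $\partial\PP$. The only distribution on $\PP$ whose mean is an extreme point $x$ is the point mass $\delta_x$. It remains to describe what happens on the edges, of which there are at most countably many.

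\subsection{Chains}

\begin{definition}
A \emph{chain} on a segment $F$ is a map $s\colon F\to\M(F)$ such that $s(x)$ has mean $x$ and the range of $s$ is closed under tilting.
\end{definition}

Chains have an explicit form. If $s(x)$ has convex support $[a,b]$ with $a\ne b$, its tilts have all means in $(a,b)$, and so they are the values of $s$ on $(a,b)$. A chain is therefore specified by a collection of disjoint open intervals, its \emph{links}, and a one-parameter exponential family for each link, whose convex support is the closure of that link. Outside the links, $s(x)=\delta_x$. Every such specification is a chain. A finite measure $\lambda$ with convex support $F$ generates a chain $s_\lambda$ with a single link.

Let $W$ be the Wasserstein distance of order one. We give the set $\Ch(F)$ of chains the metric
\[
\Delta(s,s')=\sup_{x\in F}W(s(x),s'(x)).
\]
Chains carried by a fixed finite set are the one-dimensional toric degenerations studied by \citet{PSV} and \citet{PS}.

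\subsection{Classification in the plane}

\begin{theorem}\label{thm:plane}
A set $\B\subset\M(\PP)$ equals $\B(\nu)$ for some finite measure $\nu$ with convex support $\PP$ if and only if there are continua $\Sigma_F\subset\Ch(F)$, one for each edge $F$, such that
\begin{equation}\label{eq:plane}
\B=\{\delta_x\colon x\text{ is an extreme point of }\PP\}\ \cup\ \bigcup_F\{s(x)\colon s\in\Sigma_F,\ x\in F\}.
\end{equation}
\end{theorem}

In particular, the mean value parametrization extends to a homeomorphism between the weak closure and $\PP$ exactly when every $\Sigma_F$ is a singleton.

The edge--triangle ERG model on nine nodes of \citet{RFZ} has a hexagon as its convex support, and each $\Sigma_F$ consists of one chain with one link. Other base measures on the same hexagon behave quite differently. One edge may carry only point masses. A second may split into infinitely many exponential families, one for each gap of a Cantor set. A third may carry uncountably many distributions with the same mean. By Theorem \ref{thm:plane}, all three can occur in a single family.

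\section{Discussion}

For an arbitrary base measure, the normal fan still determines the face on which the distributions concentrate. The distribution within that face is described by a profile, and admissibility is the only restriction on it. Any stronger asymptotic conclusion along these sequences, in the sense of \eqref{eq:main}, therefore needs an assumption on the base measure.

Theorem \ref{thm:main}, like the theorem it extends, concerns directions that stay in a compact subset of $\ri(N_F)$. Sequences that approach the relative boundary of a normal cone can contribute further weak limits. Theorem \ref{thm:plane} accounts for all of them when the support is bounded and planar. We do not classify weak closures in higher dimensions or for unbounded support.

\section{Appendix A: Proofs}

We use two facts about polyhedra. First, if $R\subset\ri(N_F)$ is compact, then for some $\kappa>0$ we have $d-\kappa\sum_{i\in I(F)}a_i\in N_F$ for all $d\in R$. Hence
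\begin{equation}\label{eq:slack}
h(d)-\langle d,x\rangle\ge\kappa\sum_{i\in I(F)}u_i(x),\qquad d\in R,\ x\in\PP .
\end{equation}
Second, by \citet{Hoffman}, there is a constant $H$ with the following property. For any consistent system of linear inequalities with normals among the $\pm a_i$, the distance from a point to the solution set is at most $H$ times its largest violation.

\begin{proof}[{\bf Proof of Lemma \ref{lem:gauge}}]
Subtract a point of $F$ from an interior point of $\PP$, project onto $L_F$, and normalize. This gives a unit vector $v_F\in L_F$ with $\langle a_i,v_F\rangle<0$ for all $i\in I(F)$. All forms near $-\langle\cdot,v_F\rangle$ are positive on $N_F\setminus\{0\}$, and we choose a basis among them. Clearly $\chi_0$ is a gauge. By \eqref{eq:tent}, for some $c>0$,
\[
J_{\chi_0}(\zeta,\xi)\ge\sum_i\frac{(\ell_i(\zeta)-\ell_i(\xi))^2}{16\max(\ell_i(\zeta),\ell_i(\xi))^{3/2}}
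\ge\frac{c\,\|\zeta-\xi\|^2}{\max(\|\zeta\|,\|\xi\|)^{3/2}} .
\]
So $J_{\chi_0}(\zeta_n,\xi_n)\to0$ gives first $\|\xi_n\|/\|\zeta_n\|\to1$, and then the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
\emph{Part 1.} For $\zeta\in\ri(N_F)$ let
\[
\chi(\zeta)=\psi(\eta+\zeta)-\psi(\eta)-h(\zeta)=\log\E_\eta e^{\langle\zeta,X\rangle-h(\zeta)}\le0 .
\]
This function is convex. Lemma \ref{lem:laplace}, applied to subsequences with convergent directions, gives $\chi(\zeta_n)=o(\rho_n)$ along every $F$-sequence. In particular $\chi$ is a gauge.

Let $f_F(\zeta)$ be the image of $P_{\eta+\zeta}$ under the nearest-point projection onto $F$. By Hoffman's bound, \eqref{eq:slack} and Lemma \ref{lem:laplace},
\[
D\big(P_{\eta+\zeta_n},f_F(\zeta_n)\big)\le\E_{\eta+\zeta_n}\mathrm{dist}(X,F)
\le\frac H\kappa\,\E_{\eta+\zeta_n}\big[h(d_n)-\langle d_n,X\rangle\big]
\le-\frac{H\chi(\zeta_n)}{\kappa\rho_n}\to0 .
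\]
Since $\int\sqrt{p_{\eta+\zeta}\,p_{\eta+\xi}}\,d\nu=e^{-J_\chi(\zeta,\xi)/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
\|P_{\eta+\zeta}-P_{\eta+\xi}\|_1^2\le4\big(1-e^{-J_\chi(\zeta,\xi)}\big)\le4J_\chi(\zeta,\xi).
\end{equation}
Taking images does not increase $\|\cdot\|_1$, so $f_F$ is continuous and admissible.

\medskip
\emph{Part 2.} It suffices to construct a finite measure for $\eta=0$, since we can then multiply it by $e^{-\langle\eta,x\rangle}$. We build one component $\nu_F$ for each proper face and arrange that it dominates along $F$-sequences.

\emph{Step 1: choice of scales.} For every face $F$, including $\PP$, put
\[
F(t)=\{y\in F\colon u_i(y)\ge t\text{ for all }i\notin I(F)\}.
\]
Choose $\beta>0$ so that all the sets $F(4\beta)$ are nonempty. For $0\le t\le3\beta$, let $\pi^F_t$ be the nearest-point projection onto $F(t)$. By Hoffman's bound, $F(t)$ is Hausdorff continuous in $t$, so $\pi^F_t(y)$ is jointly continuous, and $\|\pi_t^F(y)-y\|\le Ht$ for $y\in F$.

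For each proper face $F$, let $\sigma_F$ and $Q^F_z$ be given by Lemma \ref{lem:encode} for $f_F$ and $\beta$. Given a null sequence $\epsilon^F_j\in(0,\beta]$, define
\[
\omega_F(\rho)=\int e^{-\rho\|z\|}\sigma_F(dz)\ \sum_{j\ge1}2^{-j}e^{-\rho\epsilon_j^F}.
\]
Then $\log\omega_F(\rho)=o(\rho)$, because $0$ is in the support of $\sigma_F$ and $\epsilon^F_j\to0$.

Choose the sequences $\epsilon^F$ in order of decreasing dimension of $F$, starting with arbitrary ones for the facets. Apply Lemma \ref{lem:slow} at each stage to the minimum of the functions $\omega_F$ already defined. This ensures that, for all $c>0$,
\begin{equation}\label{eq:small1}
\sum_j2^{-j}e^{-c\rho\epsilon^G_j}=o(\omega_F(\rho))\quad\text{whenever $G\subsetneq F$ are proper faces}.
\end{equation}
One more application gives a nonincreasing null sequence $\gamma_j\in(0,\beta]$ such that, for all $c>0$,
\begin{equation}\label{eq:small2}
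e^{-c\rho\gamma_{\lfloor\rho\rfloor}}+\sum_j2^{-j}e^{-c\rho\gamma_j}=o(\omega_F(\rho))\quad\text{for every proper face }F.
\end{equation}

\emph{Step 2: the measure.} Let $v_F$ be as in the proof of Lemma \ref{lem:gauge}. Give triples $(j,z,y)$ the measure $2^{-j}\sigma_F(dz)Q^F_z(dy)$, and let $\nu_F$ be its image under
\begin{equation}\label{eq:place}
x=\pi^F_{\gamma_j+\|w\|}(y)+w,\qquad w=z+\epsilon_j^Fv_F .
\end{equation}
For a constant $c_0>0$, this point satisfies
\begin{equation}\label{eq:depth}
u_i(x)\ge c_0\epsilon^F_j\quad(i\in I(F)),\qquad u_i(x)\ge\gamma_j\quad(i\notin I(F)).
\end{equation}
So $\nu_F$ is carried by the interior of $\PP$. Let $\nu_0=\sum_j2^{-j}\lambda_j$, where $\lambda_j$ is a probability measure with support $\PP(\gamma_j)$. Then $\nu=\nu_0+\sum_F\nu_F$ is finite and has support $\PP$.

\emph{Step 3: verification.} Fix an $F$-sequence and write $M_n(\lambda)=\int e^{\langle\zeta_n,x\rangle-h(\zeta_n)}\lambda(dx)$. At the point \eqref{eq:place} the exponent equals $\langle\zeta_n,w\rangle$. Hence $M_n(\nu_F)\ge\omega_F(\rho_n)$.

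Every other component has $M_n=o(\omega_F(\rho_n))$, by \eqref{eq:slack} and \eqref{eq:depth}. Indeed, if $G\subsetneq F$, use any $i\in I(F)\subset I(G)$ together with \eqref{eq:small1}. If $G\not\subset F$, use some $i\in I(F)\setminus I(G)$ together with \eqref{eq:small2}. For $\nu_0$, use any $i\in I(F)$ and \eqref{eq:small2}. It follows that $\|T_{\zeta_n}\nu-T_{\zeta_n}\nu_F\|_1\to0$.

In the tilt of $\nu_F$, the variable $z$ has law $T_{\zeta_n}\sigma_F$, and the conditional law of $y$ is still $Q^F_z$. The index $j$ is independent of both, with weights proportional to $2^{-j}\exp(\epsilon^F_j\langle\zeta_n,v_F\rangle)$. Since $\langle\zeta_n,v_F\rangle\to-\infty$ and the $\epsilon^F_j$ are positive and tend to zero, $j\to\infty$ in probability. By Lemma \ref{lem:encode}, $z\to0$ in probability, and the $D$-distance between the law of $y$ and $f_F(\zeta_n)$ tends to zero. Finally,
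\[
\|x-y\|\le H\gamma_j+(H+1)\|w\|\to0
\]
in probability. This proves \eqref{eq:main}.

\emph{Step 4: type of the measure.} The $\lambda_j$ can be taken atomic or absolutely continuous. Partition the interior of $\PP$ into countably many half-open cubes whose closures lie in the interior. Each cube lies in $\PP(\gamma_j)$ for all but finitely many $j$. After subdivision we may therefore assume that, for every $j$, each cube not contained in $\PP(\gamma_j)$ has diameter at most $j^{-2}$.

Move the mass that $\sum_F\nu_F$ gives to each cube to its center, or spread it uniformly over the cube. Put $j=\lfloor\rho_n\rfloor$. Both before and after the change, the cubes inside $\PP(\gamma_j)$ contribute $O(e^{-\kappa\rho_n\gamma_j})=o(\omega_F(\rho_n))$ to $M_n$. All other cubes have diameter at most $j^{-2}$, and $\langle\zeta_n,x\rangle$ varies on each by at most $\rho_nj^{-2}\to0$. So \eqref{eq:main} is preserved.

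\medskip
\emph{Part 3.} With $\chi$ as in part 1,
\[
p_{\eta+\zeta_n}(x)=p_\eta(x)\,e^{\langle\zeta_n,x\rangle-h(\zeta_n)}\,e^{-\chi(\zeta_n)} .
\]
On $\PP$ the middle factor is at most one, and by \eqref{eq:slack} it tends to the indicator of $F$. If $\nu(F)>0$, dominated convergence gives $e^{\chi(\zeta_n)}\to P_\eta(F)>0$ and then all the stated limits. At each $x\in\PP\setminus F$ the middle factor decays exponentially in $\rho_n$, while $\chi(\zeta_n)=o(\rho_n)$. This settles the case $\nu(F)=0$.

\medskip
\emph{Part 4.} Along any subsequence with $d_n\to d\in R$, Lemma \ref{lem:laplace} gives $\liminf\langle d_n,\mu_n\rangle\ge h(d)$. If $d\notin N_F$, then $\langle d,x\rangle<h(d)$ for all $x\in\ri(F)$. If $d$ lies in no normal cone, then $h(d)=\infty$. Both claims follow.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:ray}}]
Given a base measure, let $\phi(t)=\chi(td)$, with $\chi$ as in part 1 of the theorem. On $(0,\infty)$ this function is smooth, and $\phi'$ increases to $0$. By \eqref{eq:hell} and \eqref{eq:tent},
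\begin{equation}\label{eq:energy}
\frac{\|P_{\eta+td}-P_{\eta+t'd}\|_1^2}{t'-t}\le2\big(\phi'(t')-\phi'(t)\big),\qquad0<t<t'.
\end{equation}
For intervals as in the statement, continuity of $g$ forces $t_n\to\infty$. The numerators are then eventually bounded away from zero, and the right sides are summable. This proves necessity.

For sufficiency, fix an integer $l\ge1$. Let $\tau_0=0$, and let $\tau_{n+1}$ be the first $t>\tau_n$ with $D(g(t),g(\tau_n))=1/l$. This sequence either terminates or tends to infinity. Define $q_l$ by setting
\[
q_l''=4(\tau_{n+1}-\tau_n)^{-2}\quad\text{on }(\tau_n,\tau_{n+1}),
\]
and $q_l''=0$ beyond the last $\tau_n$ if there is one. By \eqref{eq:speed}, $q_l''$ is integrable, so we can require $q_l(0)=0$ and $q_l'(\infty)=0$.

If $J_{q_l}(t,t')<1$, then by \eqref{eq:tent} the interval $[t,t']$ contains at most one $\tau_n$. Hence $D(g(t),g(t'))\le3/l$. Now let
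\[
q=\sum_l\frac{2^{-l}q_l}{1+|q_l'(0)|},\qquad \ell=\frac{\ell_1}{\ell_1(d)}.
\]
By dominated convergence $q(t)/t\to0$. So $q\circ\ell$ is a gauge, and it makes the profile $g\circ\ell$ admissible. Apply part 2 of the theorem, with constant profiles at the other faces.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:dir}}]
Necessity in both statements follows from \eqref{eq:main} and the continuity of the maps $d\mapsto f_F(nd)$. If $g$ is continuous, the profile $g(\zeta/\|\zeta\|)$ is admissible by Lemma \ref{lem:gauge}, and \eqref{eq:main} gives uniform convergence on compact sets.

Now let continuous maps $g_j$ converge pointwise to $g$, and define $g_t$ for real $t\ge1$ by linear interpolation. Then $D(g_t(d),g_{t'}(d))\le2|t-t'|$. Take increasing compact sets $K_j\subset S_F$ that eventually contain any given compact subset. Choose $\alpha_j>0$ so that $D(g_t(d),g_t(d'))\le1/j$ whenever $t\le j+1$, $d,d'\in K_j$ and $\|d-d'\|\le\alpha_j$.

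Choose $R_j\ge\alpha_j^{-4}$ with $R_{j+1}\ge2R_j$. Let $t(\rho)$ equal $1$ up to $R_1$, equal $j$ at $R_j$, and be linear in $\log\rho$ in between. Set $f(\rho d)=g_{t(\rho)}(d)$.

Suppose two $F$-sequences satisfy $J_{\chi_0}(\rho_nd_n,\rho_n'd_n')\to0$. By Lemma \ref{lem:gauge}, $t(\rho_n)-t(\rho_n')\to0$, and eventually
\[
\|d_n-d_n'\|\le\rho_n^{-1/4}\le\alpha_{\lfloor t(\rho_n)\rfloor}.
\]
So $f$ is admissible. Since $f(\rho d)\to g(d)$, part 2 of the theorem finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:grid}}]
To deduce ii) from i), let $Q_n$ alternate between two point masses and sum \eqref{eq:energy}.

Conversely, let $g$ be constant up to $\rho_1$ and piecewise linear with $g(\rho_n)=Q_n$. Suppose $D(g(t),g(t'))\ge\epsilon$. The interval $[t,t']$ either contains some $[\rho_n,\rho_{n+1}]$ or overlaps at most two of these intervals. In both cases it covers at least the fraction $\epsilon/4$ of one of them. For a given $n$, at most $4/\epsilon$ nonoverlapping intervals can do so. The sum in \eqref{eq:speed} is thus at most $(4/\epsilon)^2\sum_n(\rho_{n+1}-\rho_n)^{-1}$, and Corollary \ref{cor:ray} applies.
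\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:max}}]
For each proper face $F$, take $d\in S_F$ and a sequence $\{Q_n\}$ that clusters at every point of $\M(F)$. The proofs of Corollaries \ref{cor:ray} and \ref{cor:grid} give an admissible profile with $f_F(n^3d)=Q_n$. Apply part 2 of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:plane}}]
\emph{Necessity.} Fix an edge $F$. Choose affine coordinates $(y,z)$ with $F=[0,1]\times\{0\}$ and $\PP\subset\{z\ge0\}$. Let $I$ be the projection of $\PP$ onto the $y$-axis. Let $s_\rho\in\Ch(I)$ be the chain generated by the $y$-marginal of $e^{-\rho z}\nu$. As $z$ is bounded, the tilts of this marginal are continuous in $\rho$, uniformly in the tilting parameter. By Lemma \ref{lem:chains}, $s_\rho$ is a continuous path in a compact space. Its cluster set $\Sigma$ as $\rho\to\infty$ is therefore a continuum.

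For $y\in\ri(I)$, let $P_{y,\rho}$ be the member of the family whose second natural parameter is $-\rho$ and whose mean has first coordinate $y$. Write its mean as $(y,z(y,\rho))$. Its $y$-marginal is $s_\rho(y)$, so
\[
W(P_{y,\rho},s_\rho(y))\le z(y,\rho).
\]
The function $z(y,\rho)$ is positive and continuous in $y$. By monotonicity of $\nabla\psi$ it decreases in $\rho$. Since the means fill the interior of $\PP$, we have $z(y,\rho)\to0$ as $\rho\to\infty$ for $y\in(0,1)$.

Fix $x\in(0,1)$. If $\rho_n\to\infty$ and $s_{\rho_n}\to s$, then $P_{x,\rho_n}\to s(x)$. Conversely, suppose $P_{y_n,\rho_n}\to Q$, where $Q$ has mean $(x,0)$. Then $\rho_n\to\infty$: a bound $\rho_n\le\rho$ along a subsequence would give
\[
z(y_n,\rho_n)\ge z(y_n,\rho)\to z(x,\rho)>0.
\]
Passing to a subsequence gives $Q=s(x)$ for some $s\in\Sigma$. So the members of $\B(\nu)$ with mean $(x,0)$ are exactly the $s(x)$, $s\in\Sigma$.

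These measures are carried by $\PP\cap\{z=0\}=F$, and by continuity the same holds at $x=0$ and $x=1$. Hence each $s\in\Sigma$ restricts to a chain on $F$. The restrictions form the required continuum $\Sigma_F$.

\medskip
\emph{Sufficiency.} We first construct a slowly changing sequence of measures whose boundaries trace out $\B$. We then superpose slightly shrunken copies of them. Assume $0$ is an interior point of $\PP$.

Let $\Lambda$ be a finite atomic measure whose atoms form a dense subset of the extreme points and include the endpoints of all edges. Enumerate the edges as $F_1,F_2,\dots$. For $F_i$, take the path $\lambda^i_t$ of Lemma \ref{lem:path} for $\Sigma_{F_i}$, with the endpoint masses of $\Lambda$. Delay it so that it is constant for $t\le i$. Put
\[
\Lambda(t)=\Lambda+\sum_i\lambda^i_t|_{\ri(F_i)} .
\]
On a bounded time interval only finitely many terms are nonzero. By \eqref{eq:unif}, $T_\theta\Lambda(t)$ is continuous in $t$, uniformly in $\theta$. Choosing $t_n\uparrow\infty$ with sufficiently small steps, we obtain measures $\Lambda_n=\Lambda(t_n)$ such that
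\begin{equation}\label{eq:steps}
\sup_\theta W(T_\theta\Lambda_n,T_\theta\Lambda_{n+1})\to0,
\end{equation}
and such that, for each edge $F$, the chains generated by $\Lambda_n|_F$ have cluster set $\Sigma_F$.

By Lemma \ref{lem:charged}(c), there are positive numbers $r_n$, strictly increasing to $1$, such that the image $\widetilde\Lambda_n$ of $\Lambda_n$ under $x\mapsto r_nx$ satisfies
\begin{equation}\label{eq:shrink}
\sup_\theta W(T_\theta\widetilde\Lambda_n,T_\theta\Lambda_n)\le1/n .
\end{equation}
Let $Z_n(\theta)=\int e^{\langle\theta,x\rangle}\widetilde\Lambda_n(dx)$. By Lemma \ref{lem:laplace}, $\log Z_n(\theta)=r_nh(\theta)+o(\|\theta\|)$. Since $h(\theta)/\|\theta\|$ is bounded away from zero, $Z_l/Z_n\to0$ as $\|\theta\|\to\infty$ whenever $l<n$.

Set $c_1=1$ and $R_0=0$. Given $c_1,\dots,c_n$, use Lemma \ref{lem:charged}(b) to choose $R_n>R_{n-1}+1$ such that
\begin{enumerate}
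\item[(i)] $\sum_{l<n}c_lZ_l(\theta)\le c_nZ_n(\theta)/n$ for $\|\theta\|\ge R_n$;
\item[(ii)] for every $R\ge R_n$, the set $\{T_\theta\Lambda_n\colon\|\theta\|=R\}$ is within Hausdorff distance $1/n$ of $\B(\Lambda_n)$.
\end{enumerate}
Then choose $c_{n+1}>0$ so that $c_{n+1}Z_{n+1}\le2^{-n}Z_1$ on $\{\|\theta\|\le R_n\}$. The measure $\nu=\sum_nc_n\widetilde\Lambda_n$ is finite and has convex support $\PP$.

For $R_n\le\|\theta\|\le R_{n+1}$, the terms other than $n$ and $n+1$ have total weight at most $1/n+2^{-n}$ in $T_\theta\nu$. By \eqref{eq:steps} and \eqref{eq:shrink},
\[
\sup_{R_n\le\|\theta\|\le R_{n+1}}W(T_\theta\nu,T_\theta\Lambda_n)\to0 .
\]
With (ii), this shows that $\B(\nu)$ is the set of limits of sequences $Q_j\in\B(\Lambda_{n_j})$ with $n_j\to\infty$.

If such a limit has mean $x\in\ri(F)$, the means of the $Q_j$ eventually lie in $\ri(F)$, which is open in $\partial\PP$. By Lemmas \ref{lem:charged}(a) and \ref{lem:chains}, the limits with mean $x$ are exactly the $s(x)$ with $s\in\Sigma_F$. This is \eqref{eq:plane}.
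\end{proof}

\section{Appendix B}

The first lemma is a standard estimate. It holds for any convex support.

\begin{lemma}\label{lem:laplace}
Let $\eta\in\Theta$ and $\theta_n=\eta+\rho_nd_n\in\Theta$, where $0<\rho_n\to\infty$ and $d_n\to d$. Then
\[
\E_{\theta_n}\langle d_n,X\rangle\ge\frac{\psi(\theta_n)-\psi(\eta)}{\rho_n},\qquad
\liminf_n\frac{\psi(\theta_n)-\psi(\eta)}{\rho_n}\ge h(d).
\]
Moreover, $P_{\theta_n}(K)\to0$ for every compact $K\subset\{x\colon\langle d,x\rangle<h(d)\}$.
\end{lemma}

\begin{proof}
The first inequality is the nonnegativity of Kullback--Leibler divergence. For $t<h(d)$, some bounded subset of $\{\langle d,x\rangle>t\}$ has positive $P_\eta$-measure. Restricting the expectation $\E_\eta e^{\rho_n\langle d_n,X\rangle}$ to this subset gives the second inequality. That inequality implies $p_{\theta_n}/p_\eta\to0$ uniformly on $K$.
\end{proof}

The next lemma is the main step in part 2 of Theorem \ref{thm:main}. Let
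\[
C_F=\{z\in L_F\colon\langle\zeta,z\rangle\le0\text{ for all }\zeta\in N_F\}.
\]

\begin{lemma}\label{lem:encode}
Let $f$ be an admissible profile and let $\beta>0$. There are a finite measure $\sigma$ on $\{z\in C_F\colon\|z\|\le\beta\}$, with $0$ in its support, and a Borel map $z\mapsto Q_z\in\M(F)$ such that, for every $F$-sequence,
\[
\int\big(\|z\|+D(Q_z,f(\zeta_n))\big)\,T_{\zeta_n}\sigma(dz)\to0 .
\]
\end{lemma}

\begin{proof}
We work in $L_F$, of dimension $r$. A star denotes the convex conjugate.

\emph{Step 1: two properties of gauges.} Let $\chi$ be a gauge. The convex functions $\chi(\rho\,\cdot)/\rho$ tend to zero pointwise on $\ri(N_F)$, hence uniformly on compact subsets \citep[Theorem 10.8]{Rock}. Therefore the subgradients of $\chi$ tend to zero along every $F$-sequence. Also, if $\chi^*(z)<\infty$, then $\rho\langle d,z\rangle-\chi(\rho d)$ is bounded above in $\rho$ for each $d\in\ri(N_F)$, so $z\in C_F$.

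\emph{Step 2: a more curved gauge.} Let $\chi$ be the sum of $\chi_0$ and a gauge that makes $f$ admissible. For $j\ge1$ and $\zeta\in L_F$, put
\[
\chi_j(\zeta)=\sup_{\|z\|\le2^{-j}\beta}\big(\langle\zeta,z\rangle-\chi^*(z)\big),\qquad
\Phi=\sum_{j\ge1}\big(\chi_j-\chi_j(0)\big).
\]
The function $\chi^*$ is bounded below on bounded sets, and by Step 1 it is finite at points arbitrarily near $0$. So $\chi_j$ is finite, convex and $2^{-j}\beta$-Lipschitz. It equals $\chi$ wherever $\chi$ has a subgradient of norm at most $2^{-j}\beta$. In particular, it equals $\chi$ eventually along each $F$-sequence.

Thus $\Phi$ is convex and $\beta$-Lipschitz, with $\Phi(0)=0$. By dominated convergence its restriction to $\ri(N_F)$ is a gauge. Using Step 1, we conclude that $\Phi^*\ge0$, that the convex set $U=\{\Phi^*<\infty\}$ lies in $\{z\in C_F\colon\|z\|\le\beta\}$, and that $0$ is in the closure of $U$.

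\emph{Step 3: bounded gaps for $\Phi$.} Let $\zeta_n=\rho_nd_n$ be an $F$-sequence, and let $\xi_n\in L_F$ be such that $J_\Phi(\zeta_n,\xi_n)$ is bounded. We claim that
\begin{equation}\label{eq:claim}
\|\xi_n-\zeta_n\|=o(\rho_n),\qquad\xi_n\in\ri(N_F)\text{ eventually},\qquad D(f(\xi_n),f(\zeta_n))\to0 .
\end{equation}
Choose $\alpha>0$ so that the closed $\alpha$-neighborhood of $\{d_n\}$ is a compact subset of $\ri(N_F)$. Let $\xi_n'$ be the point of the segment $[\zeta_n,\xi_n]$ at distance $\min(\|\xi_n-\zeta_n\|,\alpha\rho_n)$ from $\zeta_n$. Both $\xi'_n$ and $(\zeta_n+\xi'_n)/2$ are $F$-sequences. So, for each $M$ and all large $n$,
\[
J_\Phi(\zeta_n,\xi_n)\ge J_\Phi(\zeta_n,\xi_n')\ge\sum_{j=1}^MJ_{\chi_j}(\zeta_n,\xi_n')=MJ_\chi(\zeta_n,\xi_n').
\]
Hence $J_\chi(\zeta_n,\xi_n')\to0$. Lemma \ref{lem:gauge} gives $\|\xi_n'-\zeta_n\|=o(\rho_n)$, so $\xi_n'=\xi_n$ eventually. Admissibility now gives \eqref{eq:claim}.

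It follows that $U$ has nonempty interior. Otherwise $U$ would lie in a hyperplane with unit normal $e$, and $\Phi=\Phi^{**}$ would be affine on every line parallel to $e$. Then $\xi_n=\zeta_n+\rho_ne$ would contradict \eqref{eq:claim}.

\emph{Step 4: the measure.} Let $\sigma(dz)=e^{-\Phi^*(z)}dz$. It is finite, and its support is the closure of $U$. The gradient $\xi(z)=\nabla\Phi^*(z)$ exists $\sigma$-almost everywhere. Put $Q_z=f(\xi(z))$ when the gradient exists and lies in $\ri(N_F)$, and let $Q_z$ be a fixed element of $\M(F)$ otherwise.

The density of $T_{\zeta_n}\sigma$ is proportional to $e^{-V_n}$, where
\[
V_n(z)=\Phi(\zeta_n)+\Phi^*(z)-\langle\zeta_n,z\rangle\ge0 .
\]
This function is convex and vanishes at any subgradient $z_n$ of $\Phi$ at $\zeta_n$. Thus $V_n((z+z_n)/2)\le V_n(z)/2$, and a change of variables gives the standard log-concave estimate $\int e^{-V_n/2}\le2^r\int e^{-V_n}$. By Markov's inequality,
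\begin{equation}\label{eq:tail}
T_{\zeta_n}\sigma\{V_n>t\}\le2^re^{-t/2}.
\end{equation}
For $\xi=\xi(z)$ we have
\[
\Phi(\xi)=\langle\xi,z\rangle-\Phi^*(z),\qquad
2\Phi\Big(\frac{\zeta_n+\xi}2\Big)\ge\langle\zeta_n+\xi,z\rangle-2\Phi^*(z).
\]
Together these give $J_\Phi(\zeta_n,\xi(z))\le V_n(z)$. By \eqref{eq:claim}, for each fixed $t$, $D(Q_z,f(\zeta_n))\to0$ uniformly over the points of $\{V_n\le t\}$ where the gradient exists. With \eqref{eq:tail}, this shows that the integral of $D(Q_z,f(\zeta_n))$ tends to zero.

Finally, $\langle d,z\rangle<0$ for $d\in\ri(N_F)$ and $z\in C_F\setminus\{0\}$. Lemma \ref{lem:laplace}, applied to $\sigma$ along subsequences with convergent directions, shows that $T_{\zeta_n}\sigma\to\delta_0$. This handles the term $\|z\|$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\omega$ be positive and continuous on $[1,\infty)$, with $\log\omega(\rho)=o(\rho)$, and let $\beta>0$. There is a nonincreasing null sequence $\epsilon_j\in(0,\beta]$ such that, for all $c>0$,
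\[
e^{-c\rho\epsilon_{\lfloor\rho\rfloor}}+\sum_{j\ge1}2^{-j}e^{-c\rho\epsilon_j}=o(\omega(\rho)).
\]
\end{lemma}

\begin{proof}
The function $\alpha(\rho)=\sup_{t\ge\rho}(|\log\omega(t)|+\log t)/t$ is positive and decreases to zero. Let $\epsilon_j=\min(\beta,\sqrt{\alpha(j)})$. For large $\rho$ we have $c\epsilon_{\lfloor\rho\rfloor}\ge\alpha(\rho)$, so the first term is at most $\omega(\rho)/\rho$. The terms with $j\le\rho$ sum to at most the first term. The others sum to at most $2^{1-\rho}$.
\end{proof}

The remaining lemmas are used for Theorem \ref{thm:plane}. In the first two we identify $F$ with an interval $[a,b]$.

\begin{lemma}\label{lem:chains}
Every chain satisfies $W(s(x),s(x'))=|x-x'|$, and $\Ch(F)$ is compact. If $\lambda$ and $\lambda'$ are finite measures with convex support $F$, then
\[
\Delta(s_\lambda,s_{\lambda'})\le2\sup_\theta W(T_\theta\lambda,T_\theta\lambda').
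\]
\end{lemma}

\begin{proof}
If $x<x'$, then $s(x')$ stochastically dominates $s(x)$. Within a link this follows from the monotone likelihood ratio, and otherwise the supports are ordered. So $W$ equals the difference of the means.

Chains are characterized by having the correct means and by the identity $T_\theta s(x)=s(x')$, where $x'$ is the mean of $T_\theta s(x)$. Both conditions pass to uniform limits, so the Arzel\`a--Ascoli theorem gives compactness.

For the last claim, let $x$ and $x'$ be the means of $T_\theta\lambda$ and $T_\theta\lambda'$. Then
\[
W(s_\lambda(x),s_{\lambda'}(x))\le W(T_\theta\lambda,T_\theta\lambda')+|x-x'|\le2W(T_\theta\lambda,T_\theta\lambda').\qedhere
\]
\end{proof}

Fix $w_a,w_b>0$. On $F$ we have $e^{\langle\theta,y\rangle}\le e^{\langle\theta,a\rangle}+e^{\langle\theta,b\rangle}$. So if two finite measures with bounded support agree outside $\ri(F)$ and have masses $w_a,w_b$ at $a,b$, then
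\begin{equation}\label{eq:unif}
\sup_\theta\|T_\theta\lambda-T_\theta\lambda'\|_1\le\frac{2\|\lambda-\lambda'\|_1}{\min(w_a,w_b)} .
\end{equation}
Let $\mathcal L$ be the convex set of finitely supported measures on $F$ with these endpoint masses, with the metric $\|\cdot\|_1$. By \eqref{eq:unif} and Lemma \ref{lem:chains}, $\lambda\mapsto s_\lambda$ is continuous on $\mathcal L$.

The next proof borrows two ideas. Averaging a section of the mean map is the idea behind fiber polytopes \citep{BS}. Recovering the links from a potential function is the decomposition of \citet{BJ} in martingale transport, where couplings of exponential form are studied by \citet{NW}.

\begin{lemma}\label{lem:path}
For every continuum $\Sigma\subset\Ch(F)$ there is a continuous path $\lambda_t\in\mathcal L$, $t\ge0$, starting at $w_a\delta_a+w_b\delta_b$, such that $s_{\lambda_t}$ has cluster set $\Sigma$ as $t\to\infty$.
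\end{lemma}

\begin{proof}
\emph{Step 1: averages determine chains.} For a finite nonempty set $X\subset(a,b)$, write $\bar s=|X|^{-1}\sum_{x\in X}s(x)$. We show that $\bar s=\bar s'$ implies $s=s'$ on $X$.

The function
\[
t\mapsto\int|y-t|\,\bar s(dy)-|X|^{-1}\sum_{x\in X}|x-t|
\]
is positive exactly on the links of $s$ that meet $X$. These links are therefore the same for $s$ and $s'$. At points of $X$ outside them, both chains are point masses.

Let $A$ be one of these links. The measures $\sum_{x\in X\cap A}s(x)$ and $\sum_{x\in X\cap A}s'(x)$ are carried by the closure of $A$. They agree with $|X|\bar s$ on $A$, and they have equal mass and first moment. So they are the same measure $\tau$.

For $x\in X\cap A$, the $\tau$-density of $s(x)$ is the exponential of an affine function divided by a positive continuous function $G$ that does not depend on $x$. The same holds for $s'$, with a function $G'$. Affine functions have equal integrals under $s(x)$ and $s'(x)$, so
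\[
\sum_{x\in X\cap A}\int\log\frac{ds'(x)}{ds(x)}\,d\big(s'(x)-s(x)\big)=\int\log\frac G{G'}\,d(\tau-\tau)=0 .
\]
Each summand is a symmetrized Kullback--Leibler divergence. Hence $s(x)=s'(x)$.

Given $\epsilon>0$, take $X$ to be $\epsilon/3$-dense in $F$. By Lemma \ref{lem:chains}, $\bar s=\bar s'$ implies $\Delta(s,s')\le2\epsilon/3$. By compactness there is $\alpha>0$ such that
\begin{equation}\label{eq:inverse}
W(\bar s,\bar s')\le\alpha\quad\Longrightarrow\quad\Delta(s,s')\le\epsilon .
\end{equation}

\emph{Step 2: fitting an average.} Let $Y\subset F$ be finite and contain $a$ and $b$. For $x\in X$, let $R_x$ be a distribution with support $Y$ and mean $x$. We apply the theorem of \citet{Birch}, that is, the mean value homeomorphism for a Poisson log-linear model, to the positive table $R_x(y)$. It gives a unique table of the form $\exp(u(y)+c_x+\theta_xy)$ with the same column sums, row sums and row first moments. This table depends continuously on $(R_x)$.

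Its rows are tilts of one measure. Exactly one positive multiple of a tilt of that measure belongs to $\mathcal L$. We obtain $\lambda\in\mathcal L$, continuous in $(R_x)$, with $\bar s_\lambda=|X|^{-1}\sum_xR_x$.

\emph{Step 3: density and short paths.} Given a chain $s$, approximate each $s(x)$, $x\in X$, by a distribution $R_x$ as above. To do so, split each mass between neighboring points of a fine grid $Y$ so as to preserve the mean. Then mix in a small amount of a distribution with support $Y$ and mean $x$. Step 2 and \eqref{eq:inverse} show that $\{s_\lambda\colon\lambda\in\mathcal L\}$ is dense in $\Ch(F)$.

Next let $\lambda,\lambda'\in\mathcal L$ satisfy $\Delta(s_\lambda,s_{\lambda'})<\alpha$. After moving each an arbitrarily short distance toward the other, we may assume that they have the same support. Apply Step 2 to
\[
R_x=(1-t)s_\lambda(x)+ts_{\lambda'}(x),\qquad0\le t\le1.
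\]
By uniqueness, this gives a path from $\lambda$ to $\lambda'$. By \eqref{eq:inverse}, its chains stay within $\epsilon$ of $s_\lambda$. Including the two short moves, the original measures are joined by a path whose chains form a set of diameter at most $3\epsilon$.

\emph{Step 4: the path.} Since $\Sigma$ is a continuum, it contains a sequence $s_n$ that clusters at each of its points and satisfies $\Delta(s_n,s_{n+1})\to0$. Choose $\lambda_n\in\mathcal L$ with $\Delta(s_{\lambda_n},s_n)\le1/n$. By Step 3, we can join consecutive $\lambda_n$ by paths whose diameters in $\Ch(F)$ tend to zero. Use line segments for the finitely many initial steps, including the one from $w_a\delta_a+w_b\delta_b$.
\end{proof}

\begin{lemma}\label{lem:charged}
Let $\PP\subset\R^2$ be as in Theorem \ref{thm:plane}. Let $\Lambda$ be a finite measure with convex support $\PP$ and with atoms at the endpoints of every edge. Then:
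\begin{enumerate}
\item[(a)] $\B(\Lambda)$ is given by \eqref{eq:plane} with $\Sigma_F=\{s_{\Lambda|_F}\}$;
\item[(b)] $\{T_\theta\Lambda\colon\|\theta\|=R\}\to\B(\Lambda)$ in the Hausdorff metric as $R\to\infty$;
\item[(c)] $\sup_\theta W(T_{r\theta}\Lambda,T_\theta\Lambda)\to0$ as $r\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|\to d$. By Lemma \ref{lem:laplace}, every cluster point of $T_{\theta_j}\Lambda$ is carried by the face exposed by $d$. If this face is a point, the limit is the point mass there.

Otherwise the face is an edge $F$, with unit direction $e$. Write $\theta_j=t_je+\rho_jd$, so that $\rho_j\to\infty$, and suppose $t_j\to t\in[-\infty,\infty]$. If $t$ is finite, dominated convergence gives $T_{\theta_j}\Lambda\to T_{te}(\Lambda|_F)$. For fixed $\rho$, the mean of $\langle e,X\rangle$ under $T_{te+\rho d}\Lambda$ increases in $t$. Comparison with finite values of $t$ therefore shows that, if $t=\pm\infty$, the limit is the point mass at the corresponding endpoint.

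So $\B(\Lambda)$ is contained in the set described in (a). That set has one member for each mean in $\partial\PP$, and all these means occur in $\B(\Lambda)$. This proves (a).

The limits just found do not change when $\theta_j$ is replaced by $r_j\theta_j$ with $r_j\to1$. The same is true when $\theta_j$ converges. This proves (c), by passing to subsequences.

By (a), the mean is a continuous bijection from the compact closure of the family onto $\PP$. Its inverse is thus uniformly continuous. Fix an interior point $x_0$. For large $R$ and any $x\in\partial\PP$, the natural parameter has norm $R$ at some point of the segment from $x_0$ to $x$. As $R\to\infty$ this point tends to $x$, uniformly in $x$. Hence every member of $\B(\Lambda)$ is uniformly close to $\{T_\theta\Lambda\colon\|\theta\|=R\}$. The other half of (b) follows from compactness and the description of $\B(\Lambda)$ as a cluster set.
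\end{proof}

\end{document}
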